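# MINIMAX CONTAMINATION BIAS OF ESTIMATING EQUATIONS, UP TO LOGARITHMS, FOR VARYING-DIMENSIONAL GENERAL LINEAR MODELS WITH GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper determines, up to logarithmic factors and for every $D\ge 2p+1$, the smallest maximum bias of a system of $D$ estimating equations in a general linear model. The model has $p$ standard normal covariates, coefficients of bounded norm, and contamination $\epsilon$ in total variation. The equations are arbitrary, may involve auxiliary parameters, and are judged by all roots of their population version. Put $\epsilon_D=\min\{1,\epsilon\max(1,p/\sqrt D)\}$. The minimax bias is of order $\sqrt{\epsilon_D}$ when only the mean and variance of a real response are specified, $\epsilon_D$ for binary responses, and $\min(\epsilon_D,\sqrt\epsilon)$ for all other natural exponential families. We construct a convex loss that attains the first two rates. The lower bounds follow from a masking theorem, proved with a recent mean-width estimate for non-symmetric convex bodies. For binary responses, it also yields contaminated alternatives at which regular Wald-type tests have asymptotic power equal to their level.

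*Key words and phrases:* Bregman divergence, convex geometry, estimating equation, maximum bias, quasi-likelihood, robustness.

## 1. Introduction

Robust procedures for generalized linear models are usually defined by estimating equations; see Künsch, Stefanski, and Carroll (1989) and Cantoni and Ronchetti (2001). Zhang, Guo, Cheng, and Zhang (2014), abbreviated as ZGCZ, extended this approach to robust versions of the Bregman divergence (robust-BD) and to a diverging number $p$ of covariates. Their theorems concern uncontaminated data, and robustness is argued from the boundedness of the influence function. They leave open how much protection such equations can give when $p$ is large.

The existing theory of maximum bias answers this only in part. He and Simpson (1993) showed that the bias of locally linear estimators must grow with the dimension. Prasad, Balakrishnan, and Ravikumar (2019) obtained a bias of order $\epsilon\sqrt p$ for convex radial losses. Both arguments let the contamination $\epsilon$ tend to zero, and they do not say what auxiliary parameters or further reweighting steps achieve at a given $\epsilon$.

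Dimension-free bias is attainable by global minimization of non-convex criteria (Martin, Yohai, and Zamar (1989)) and by spectral filtering (Diakonikolas et al. (2016); Pensia, Jog, and Loh (2020)). The statistical query bounds of Diakonikolas, Kane, and Stewart (2017) limit algorithms that see expectations with an error, so they do not cover equations that are solved exactly.

We study the whole trade-off between bias and the number $D$ of equations, in

*Case I:* the response is real-valued, and only its conditional mean and variance are specified;

*Case II:* the response follows a natural exponential family.

Throughout, the covariates are standard normal, the coefficients lie in the unit ball, and the link and variance functions satisfy mild regularity conditions. Four results are obtained.

- We find the minimax bias over all systems of $D\ge 2p+1$ equations, up to logarithmic factors. In Case I and for binary responses, having only $D\le p^2$ equations costs as much as multiplying the contamination by $p/\sqrt D$. See Section 3.1.
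- We prove that, up to logarithmic factors, contamination of size $\chi\sqrt D/p$ can hide a single-index dependence of strength $\chi\le1$ from any $D\ge p$ prescribed expectations, in a suitably chosen direction. See Section 3.2.
- We construct a convex loss with at most $D$ parameters that attains the minimax rate in Case I and for binary responses. In Case II it also supplies leverage weights for robust-BD estimators with bounded scores. See Sections 3.3 and 3.4.
- For binary responses, we exhibit contaminated alternatives against which regular Wald-type tests have only trivial power. See Section 4.

The results concern population equations, as is customary for maximum bias (Huber (1964)), with constants free of $p$, $D$ and $\epsilon$. A system is judged by all its roots. For a non-convex loss, the lower bounds therefore produce a badly biased stationary point, which need not be the global minimizer. The logarithmic gaps are not closed. Conditions and proofs are in the Supplementary Material.

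## 2. Overview of Models and Existing Methods

Let $Z=(X,Y)$, with $X\sim\gamma=N(0,\mathbf I_p)$ and $\widetilde X=(1,X^T)^T$. The vector $\widetilde\beta=(\alpha,\beta^T)^T$ consists of an intercept and a slope, and $\|\widetilde\beta\|\le1$. For a known inverse link $\mu=F^{-1}$ and a known variance function $V$, the general linear model is

$$E(Y\mid X)=\mu(\widetilde X^T\widetilde\beta),\qquad \operatorname{var}(Y\mid X)=V(\mu(\widetilde X^T\widetilde\beta)).\tag{2.1}$$

In Case I, $\mathcal P(\widetilde\beta)$ is the set of all laws with $X\sim\gamma$ that satisfy (2.1), with no restriction on the support of $Y$. In Case II, it contains the single law under which $Y\mid X$ has density

$$f_t(y)=\exp\{\eta(t)y-b_0(\eta(t))\},\qquad t=\widetilde X^T\widetilde\beta.$$

The data follow a law $P$ with $\mathrm{TV}(P,P^*)=\sup_A|P(A)-P^*(A)|\le\epsilon$ for some $P^*\in\mathcal P(\widetilde\beta)$. We then say that $P$ is within $\epsilon$ of $\mathcal P(\widetilde\beta)$.

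### 2.1. Robust-BD estimation

Let $q$ be the concave generating function of a Bregman divergence, let $\psi$ be bounded, and put $\psi_t(y)=\psi(\{y-\mu(t)\}/\sqrt{V(\mu(t))})$. The robust-BD equation of ZGCZ is

$$E_P\{\mathrm p_1(Y;\widetilde X^T\widetilde\beta)\,w(X)\widetilde X\}=0,\qquad \mathrm p_1(y;t)=a_q(t)\{E_t\psi_t(Y)-\psi_t(y)\}.\tag{2.2}$$

Here $a_q(t)$ is $-q''\sqrt V/F'$ evaluated at $\mu(t)$, $E_t$ is expectation under $f_t$, and $w$ downweights leverage points.

### 2.2. Systems of estimating equations

A *system of $D$ equations* consists of a set $\Theta$, measurable functions $\Psi(\cdot,\vartheta)$ with values in $\mathbb R^D$, and a map $T:\Theta\to\mathbb R^{p+1}$. A point $\vartheta$ is a *root at $P$* if $\Psi(\cdot,\vartheta)$ is $P$-integrable and

$$E_P\Psi(Z,\vartheta)=0.$$

The reported coefficient vector is $T(\vartheta)$. No smoothness is required, and the system may depend on $p$, $\epsilon$ and the model. Frongillo and Kash (2021) count equations in a related way for the exact identification of functionals.

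The definition covers the following procedures.

- Equation (2.2) with fixed weights has $D=p+1$. With the weights that ZGCZ build from coordinatewise medians and median absolute deviations, $D=3p+1$.
- Each Newton or reweighting step adds $p+1$ equations.
- Minimizing a differentiable convex risk over a closed convex subset of $\mathbb R^D$ gives $D$ equations, provided the gradient passes under the expectation. The Lagrange multiplier is included in $\vartheta$.
- A deterministic algorithm that evaluates $D$ expectations, each chosen in the light of the earlier ones, is a system in which $\vartheta$ lists the answers.

The *maximum bias* of a system is the supremum of $\|T(\vartheta)-\widetilde\beta\|$ over $\|\widetilde\beta\|\le1$, over $P$ within $\epsilon$ of $\mathcal P(\widetilde\beta)$, and over roots $\vartheta$ at $P$. It is infinite if some such $P$ has no root. Its infimum over all systems of $D$ equations is denoted by $B(D,\epsilon)$.

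## 3. Robust Estimation Based on $D$ Equations

From now on $p\ge40$. Write

$$\epsilon_D=\min\{1,\ \epsilon\max(1,p/\sqrt D)\},\qquad \ell=\log(p/\epsilon).$$

### 3.1. Minimax bias

**Theorem 1.** *Assume* A1 *and* A2, *with* A3 *in Case* I *and* A4 *in Case* II. *Let $D\ge2p+1$ and $0<\epsilon\le1/4$. There are constants $c,C>0$, depending only on the link and the response model, for which the following hold.*

(i) *In Case* I,
$$c\,\ell^{-7/4}\sqrt{\epsilon_D}\le B(D,\epsilon)\le C\ell^{1/4}\sqrt{\epsilon_D}.$$

(ii) *In Case* II *with a binary response,*
$$c\,\ell^{-5/2}\epsilon_D\le B(D,\epsilon)\le C\ell^{1/2}\epsilon_D.$$

(iii) *In Case* II *with at least three points in the support of the response,*
$$c\,\ell^{-7/2}\min(\epsilon_D,\sqrt\epsilon)\le B(D,\epsilon)\le C\ell^{1/2}\min(\epsilon_D,\sqrt\epsilon).$$

Table 1 displays parts (i) and (ii). For binary responses, a bounded number of auxiliary vectors cannot improve the order $\epsilon\sqrt p$ by more than logarithmic factors. With $K$ reweighting steps, the further gain is at most $\sqrt K$.

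Table 1. Minimax bias, up to logarithmic factors and truncation at 1.

| Model | $D\asymp p$ | $D\asymp Kp$, $1\le K\le p$ | $D\ge p^2$ |
|---|---|---|---|
| mean and variance only | $\epsilon^{1/2}p^{1/4}$ | $\epsilon^{1/2}(p/K)^{1/4}$ | $\epsilon^{1/2}$ |
| binary response | $\epsilon p^{1/2}$ | $\epsilon(p/K)^{1/2}$ | $\epsilon$ |

**Remark 1.** The term $\sqrt\epsilon$ in (iii) comes from a goodness-of-fit equation that detects the overdispersion caused by an omitted slope. Binary data show no overdispersion. The proof shows that the term can be dropped from the lower bound for any system having a root with zero slope when $X$ and $Y$ are independent with their model marginals.

### 3.2. A masking theorem

Let $F_0$ be any law for $Y$, let $P_0=\gamma\otimes F_0$, and let $N\sim N(0,1)$. Suppose that $L(s,y)\ge0$ satisfies, for every $y$,

$$EL(N,y)=1,\qquad E\{L(N,y)-1\}^2\le\chi^2\le1.\tag{3.1}$$

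For a unit vector $v$, define $dP_v=L(v^Tx,y)\,dP_0$. Expectations under $P_0$ and $P_v$ are written $E_0$ and $E_v$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Assume* (3.1), *$D\ge p$ and $0<\epsilon\le1$, and let $\Phi$ be any $P_0$-integrable function with values in $\mathbb R^D$.*

(i) *Put $\delta(\epsilon)=\min\{1,C_0\log^{5/2}(p/\epsilon)\sqrt D/p\}$. If $\chi\delta(\epsilon)\le\epsilon$, there are a unit vector $v$ and a law $P\ll P_0$ with*
$$\mathrm{TV}(P,P_v)\le\epsilon,\qquad E_P\Phi=E_0\Phi.$$

(ii) *Suppose that $\Phi$ has nonsingular covariance $\Omega$ under $P_0$, and that $\|\Omega^{-1/2}(\Phi-E_0\Phi)\|\le\Gamma$. Put $\delta'=C_0\log^{5/2}(p\Gamma)\sqrt D/p$. If $\delta'\le1$ and $\chi\delta'\le\epsilon$, then $E_P\Phi=E_0\Phi$ for some law of the form $P=(1-\epsilon)P_v+\epsilon Q$.*

Part (ii) shows that, for scores with bounded self-standardized sensitivity, it is enough to add outliers as in Huber's gross-error model.

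**Remark 2.** Hidden-direction families and their Hermite expansions are familiar from Diakonikolas, Kane, and Stewart (2017). Here, however, $v$ cannot be drawn uniformly. Second moments of the first $\sqrt D$ covariates reveal any slope whose projection on those coordinates is much larger than $\epsilon$. A uniform direction has projection about $D^{1/4}/\sqrt p$. This suggests that uniform directions give only $\epsilon(p^2/D)^{1/4}$, which is $\epsilon p^{1/4}$ when $D\asymp p$.

To reach $\epsilon p/\sqrt D$, we draw $v$ from a convex set that depends on $\Phi$ and may have exponentially small measure. Its measure is bounded below using the mean-width theorem of Bizeul and Klartag (2025). The polynomial truncation in that argument follows Pisier's proof of the $K$-convexity inequality (Pisier (1989)), which Banaszczyk et al. (1999) studied for non-symmetric bodies.

### 3.3. Proposed convex loss

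Put $k=\min\{p,\lfloor(D-p-1)/p\rfloor\}$, and split the covariates into $J=\lceil p/k\rceil$ blocks of size at most $k$. Then $J\le8\max(1,p^2/D)$. Let $\mathcal B(A)$ be the block-diagonal part of a matrix $A$, and let $\mathcal M_+$ be the cone of block-diagonal nonnegative-definite matrices.

Let $\omega$ be continuous and nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Set

$$W(t)=\int_t^\infty\omega(s)\,ds,\qquad \iota(x)=\mathrm I(\|x\|^2\le p/\epsilon),\qquad \tau=\epsilon/(J+1).$$

For a function $g$ with $|g|\le1$, we propose the loss

$$\mathcal L(z;\Lambda,\xi)=\iota(x)\,W\{x^T\Lambda x+\tau g(y)\xi^T\widetilde x\}+\operatorname{tr}\Lambda+\tau\|\xi\|^2/2,\tag{3.2}$$

which is jointly convex in $(\Lambda,\xi)\in\mathcal M_+\times\mathbb R^{p+1}$. With $w(z)=\iota(x)\omega\{x^T\Lambda x+\tau g(y)\xi^T\widetilde x\}$, the minimizers of $E_P\mathcal L$ are characterized by

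$$\mathcal B\{E_P(wXX^T)\}+S=\mathbf I_p,\qquad E_P\{w\,g(Y)\widetilde X\}=\xi,\tag{3.3}$$

where $\Lambda,S\in\mathcal M_+$ and $\operatorname{tr}(\Lambda S)=0$. This is a system of at most $pk+p+1\le D$ equations. It has as many unknowns as equations, since $\Lambda-S$ determines both matrices.

To recover the coefficients, put

$$\Delta=\epsilon\{\log(1/\epsilon)\}^{1/2}\max(1,p/\sqrt D),$$

and let $[y]_b$ denote $y$ clipped to $[-b,b]$.

- In Case I, take $b=\Delta^{-1/2}$, $g(y)=[y]_b/b$ and $h=\mu/b$.
- In Case II, take $g=\tanh$ and $h(t)=E_t\tanh(Y)$.

With $\Xi(\widetilde\beta)=E\{h(\widetilde X^T\widetilde\beta)\widetilde X\}$, let $T(\xi)$ minimize $\|\Xi(\cdot)-\xi\|$ over the unit ball.

**Theorem 3.** *Assume the conditions of Theorem* 1, *and let $P$ be within $\epsilon$ of $\mathcal P(\widetilde\beta_0)$. Then $E_P\mathcal L$ has a minimizer. Every minimizer satisfies $\|T(\xi)-\widetilde\beta_0\|\le C\sqrt\Delta$ in Case* I, *and $\|T(\xi)-\widetilde\beta_0\|\le C\Delta$ in Case* II.

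For $J=1$, the weights are a smoothed dual form of the semidefinite reweighting in Cheng, Diakonikolas, and Ge (2019). The idea of filtering covariates before using a bounded score is due to Pensia, Jog, and Loh (2020). Theorem 1 shows that, in Case I and for binary responses, no use of $D$ equations improves on diagonal blocks by more than logarithmic factors.

### 3.4. Leverage weights for the robust-BD estimator

With $g\equiv0$, the parameter $\xi$ drops out of (3.3), and $w=\iota(x)\omega(x^T\Lambda x)$ depends on the covariates alone. Using this weight in (2.2) again gives at most $D$ equations.

**Theorem 4.** *Assume the conditions of Theorem* 1 *in Case* II, *and Condition* B *(a monotone $\psi$ and a bounded score). Let $P$ be within $\epsilon$ of $\mathcal P(\widetilde\beta_0)$. If $\Delta\le c$, then* (2.2) *with these weights has a root in $\{\|\widetilde\beta\|\le2\}$, and every root in that ball satisfies $\|\widetilde\beta-\widetilde\beta_0\|\le C\Delta$.*

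For logistic regression with Huber's $\psi$, Condition B holds for both the deviance loss and the exponential loss. When $\Delta\le c$, these robust-BD estimators are thus minimax up to logarithmic factors.

## 4. Robust Inference Based on $D$ Equations

ZGCZ recommend the Wald-type statistic because its null limit is distribution free. We consider its power under contamination, for hypotheses $H_0:A\beta=0$ in which $A$ has full row rank $\mathsf k$.

Call a system *regular* if it is Fisher consistent and the following holds at each $P$ that is within $\epsilon$ of a model law and absolutely continuous with respect to it. The root is unique, with reported slope $\beta(P)$. Under sampling from $P$ with $p$ fixed, $\sqrt n\{\widehat\beta-\beta(P)\}$ has a centered normal limit, whose covariance is nonsingular and has a consistent estimator $\widehat\Sigma$. Put

$$W_n=n(A\widehat\beta)^T(A\widehat\Sigma A^T)^{-1}A\widehat\beta.$$

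**Theorem 5.** *Assume the conditions of Theorem* 1(ii), *and fix a regular system of $D$ equations. For every*
$$0<r\le c\min\{1,\ \ell^{-5/2}\epsilon p/\sqrt D\},$$
*there are a slope $\beta$ of norm $r$ and a law $P$ within $\epsilon$ of $\mathcal P(0,\beta)$ such that, under $P$, $W_n$ converges in law to $\chi^2_{\mathsf k}$ for every $A$.*

Thus every such test of the slopes has limiting power equal to its level. When $D\asymp p$, contamination of order $p^{-1/2}\log^{5/2}p$ hides a slope whose norm is a positive constant.

## References

Banaszczyk, W., Litvak, A. E., Pajor, A. and Szarek, S. J. (1999). The flatness theorem for nonsymmetric convex bodies via the local theory of Banach spaces. *Math. Oper. Res.* **24**, 728-750.

Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366-389.

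Cantoni, E. and Ronchetti, E. (2001). Robust inference for generalized linear models. *J. Amer. Statist. Assoc.* **96**, 1022-1030.

Cheng, Y., Diakonikolas, I. and Ge, R. (2019). High-dimensional robust mean estimation in nearly-linear time. *Proc. SODA 2019*.

Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *Proc. FOCS 2016*.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS 2017*.

Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika* **108**, 857-879.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21**, 314-337.

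Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73-101.

Künsch, H. R., Stefanski, L. A. and Carroll, R. J. (1989). Conditionally unbiased bounded-influence estimation in general regression models, with applications to generalized linear models. *J. Amer. Statist. Assoc.* **84**, 460-466.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min-max bias robust regression. *Ann. Statist.* **17**, 1608-1630.

Milman, E. (2015). On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *Int. Math. Res. Not.* **2015**, 3408-3423.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211-227.

Pensia, A., Jog, V. and Loh, P.-L. (2020). Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976.

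Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, Cambridge.

Prasad, A., Balakrishnan, S. and Ravikumar, P. (2019). A unified approach to robust mean estimation. arXiv:1907.00927.

Zhang, C., Guo, X., Cheng, C. and Zhang, Z. (2014). Robust-BD estimation and inference for varying-dimensional general linear models. *Statist. Sinica* **24**, 653-673.

# Supplementary Material

## S1 Notation and Assumptions

The constants $c,C>0$ may change from line to line. They are absolute in the proof of Theorem 2. Elsewhere they may depend on the functions in the conditions below, but never on $p$, $D$ or $\epsilon$.

**Condition A:**

A1. $X\sim N(0,\mathbf I_p)$ with $p\ge40$, and the true coefficient vector has norm at most 1.

A2. $\mu$ is twice continuously differentiable on $\mathbb R$, and $\mu'>0$.

A3. $V\circ\mu$ is positive and continuous, and $\mu(t)^2+V(\mu(t))\le Ce^{C|t|}$.

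A4. $f_t$ is a density with mean $\mu(t)$ with respect to a nondegenerate measure. The function $\eta$ is twice continuously differentiable, maps $\mathbb R$ into the interior of the natural parameter space, and has $\eta'>0$. A binary response is coded as 0 or 1.

**Condition B:** $\psi$ is bounded, continuous and nondecreasing, with $r\psi(r)>0$ for $r\ne0$. The function $a_q$ is positive, continuous and bounded.

We use five known results. In them, $\mathsf g$ is a standard normal vector, $\mathbb B$ is the Euclidean unit ball, and $\|\cdot\|_H$ is the gauge of $H$. Also, $\mathcal N(K,K')$ is the least number of translates of $K'$ that cover $K$.

**F1** (Bizeul and Klartag (2025, Corollary 1.7 and (15)), incorporating Milman (2015)). Every convex body in a $k$-dimensional real space has a translate $H$, with 0 in its interior, such that for a suitable inner product
$$E\|\mathsf g\|_H\cdot E\sup_{h\in H}\langle\mathsf g,h\rangle\le Ck\log^3(k+1).$$

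**F2** (Sudakov's inequality and its dual; Ledoux and Talagrand (1991, Section 3.3)). For a symmetric convex body $K$ and $s>0$,
$$\log\mathcal N(K,s\mathbb B)\le Cs^{-2}\Big(E\sup_{x\in K}\langle\mathsf g,x\rangle\Big)^2,\qquad \log\mathcal N(s\mathbb B,K)\le Cs^2(E\|\mathsf g\|_K)^2.$$

**F3** (Prékopa–Leindler). If a Borel set $K$ contains the finite Minkowski average $\sum_i\theta_iE_i$ of Borel sets $E_i$, then $\gamma(K)\ge\prod_i\gamma(E_i)^{\theta_i}$.

**F4** (Brascamp and Lieb (1976, Theorems 4.1 and 5.1)). Let $U$ have law $\gamma$ conditioned on a symmetric convex set. Then $\operatorname{var}\varphi(U)\le E\|\nabla\varphi(U)\|^2$, and $E(a^TU)^{2j}\le E(a^T\mathsf g)^{2j}$ for all $a$ and $j\ge1$.

**F5** (Hypercontractivity; Nelson (1973)). If $\varphi^{[j]}$ is the projection of $\varphi\in L^2(\gamma)$ on the Hermite polynomials of degree $j$, then $\|\varphi^{[j]}\|_2\le d^{j/2}\|\varphi\|_{1+1/d}$ for $d\ge1$.

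## S2 Proofs of Main Results

### Proof of Theorem 1

This proof uses Theorems 2 and 3, whose proofs do not depend on Theorem 1. We first need Lemma 1.

**Lemma 1.** *Let $\sigma(t,t')\ge0$ on $\mathbb R^2$. Suppose that on each bounded square, $\sigma(t,t')$ is at least a positive multiple of $(t-t')^2$. Then, for $\|\widetilde\beta\|,\|\widetilde\beta'\|\le2$,*
$$E\sigma(\widetilde X^T\widetilde\beta,\widetilde X^T\widetilde\beta')\ge c\|\widetilde\beta-\widetilde\beta'\|^2,$$
*where $c$ depends only on $\sigma$.*

*Proof:* The difference $\zeta$ of the two indices is normal, with $E\zeta^2=\|\widetilde\beta-\widetilde\beta'\|^2$ and $E\zeta^4\le3(E\zeta^2)^2$. A fixed square contains the pair of indices with probability at least $11/12$. By the Cauchy–Schwarz inequality, its complement contributes at most half of $E\zeta^2$. ■

**Upper bounds.** The error in Theorem 3 never exceeds 2. That theorem therefore gives all the upper bounds, except $B(D,\epsilon)\le C\sqrt\epsilon$ in (iii).

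For this bound, choose bounded intervals $I_1<I_2<I_3$ of positive probability, separated by gaps. Let $\pi_i(t)$ be their probabilities under $f_t$. Define $\lambda(t)\in(0,1)$ by
$$E_t(Y\mid I_2)=\lambda E_t(Y\mid I_1)+(1-\lambda)E_t(Y\mid I_3),$$
and put
$$G(y,t)=\pi_1\pi_2\pi_3\Big\{\frac{\lambda\,\mathrm I(y\in I_1)}{\pi_1}-\frac{\mathrm I(y\in I_2)}{\pi_2}+\frac{(1-\lambda)\,\mathrm I(y\in I_3)}{\pi_3}\Big\}.$$
Then $|G|\le1$ and $E_tG(Y,t)=E_t\{YG(Y,t)\}=0$.

The ratio $\varphi=f_{t'}/f_t$ is an exponential function of $y$, with $\varphi''=\{\eta(t')-\eta(t)\}^2\varphi$. Let $l$ interpolate $\varphi$ linearly at the midpoints $y_1,y_2$ of the two gaps. Then
$$\varphi(y)-l(y)=\varphi''(y^*)(y-y_1)(y-y_2)/2$$
for an intermediate point $y^*$, so that $G\cdot(\varphi-l)\ge0$. It follows that $\sigma(t,t')=E_{t'}G(Y,t)=E_t\{G\cdot(\varphi-l)\}$ satisfies the conditions of Lemma 1.

Consider the single equation $E_PG(Y,\widetilde X^T\widetilde\beta)-s=0$, with parameters $\|\widetilde\beta\|\le1$ and $|s|\le2\epsilon$. The true value $\widetilde\beta_0$ gives a root. Every root satisfies
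$$c\|\widetilde\beta-\widetilde\beta_0\|^2\le E_{P^*}G(Y,\widetilde X^T\widetilde\beta)\le4\epsilon.$$

**Lower bounds.** Fix a system with finite maximum bias. In each part we specify a law $P_0$, free of $v$, that is within $\epsilon$ of a model law with zero slope. We take a root $\vartheta$ at $P_0$ and apply Theorem 2 to $\Phi=\Psi(\cdot,\vartheta)$. This makes $\vartheta$ a root at a law within $\epsilon$ of $\mathcal P(0,rv)$. The maximum bias is then at least $r/2$.

Put $\delta=\delta(\epsilon/2)$. The function $\delta(\cdot)$ is nonincreasing, and
$$\min(1,\epsilon/\delta)\ge c\,\ell^{-5/2}\epsilon_D.\tag{S2.1}$$

*Part* (i). Let $V_0=\min_{|t|\le1}V(\mu(t))$, and set
$$\pi=\min\{1,\epsilon/(2\delta)\},\quad b=\sqrt{V_0/\pi},\quad s_0=\sqrt{2\log(8/\epsilon)},\quad r=c\sqrt\pi/s_0.$$
Define $\kappa(s)=\{\mu(r[s]_{s_0})-\mu(0)\}/(\pi b)$. For small $c$, we have $rs_0\le1$ and $|\kappa|\le1/2$.

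Under $P_v$, let $X\sim\gamma$. Given $X$, let $Y=\mu(0)\pm b$ with probabilities $\pi\{1\pm\kappa(v^TX)\}/2$, and let $Y=\mu(0)$ otherwise. The conditional mean is $\mu(r[v^TX]_{s_0})$, and the conditional variance is at most $V_0$.

A variance can be raised to any larger value, without changing the mean, by mixing in a symmetric two-point law with weight $\epsilon/4$. Also, $|v^TX|>s_0$ has probability at most $\epsilon/4$. Hence $P_v$ is within $\epsilon/2$ of $\mathcal P(0,rv)$.

Let $P_0$ be the product of the marginals of $P_v$. Under $P_0$, the response has variance at most $V_0$ and mean $\mu(\alpha)$ for some $|\alpha|\le1$. Thus $P_0$ is within $\epsilon$ of $\mathcal P(\alpha,0)$.

The event $\{Y\ne\mu(0)\}$ has probability $\pi$ under both laws, and they agree off this event. Conditionally on it, their density ratio is
$$L(s,\mu(0)\pm b)=\frac{1\pm\kappa(s)}{1\pm E\kappa(N)},$$
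which satisfies (3.1) with $\chi=1$. Apply Theorem 2(i) to the conditional laws, at level $\epsilon/(2\pi)=\max(\epsilon/2,\delta)$. Restoring the common part gives a law within $\epsilon/2$ of $P_v$ at which $\vartheta$ is a root. By (S2.1), $r\ge c\,\ell^{-7/4}\sqrt{\epsilon_D}$.

*Part* (ii). Let $r\le c\min(1,\epsilon/\delta)$. Let $P_v$ be the model law with parameter $(0,rv)$, and let $P_0$ be the product of its marginals. Since $\mu$ is bounded and smooth, $|\mu(t)-\mu(0)|\le C|t|$. For small $c$, therefore, $\bar\mu=E\mu(rN)$ equals $\mu(\alpha)$ with $|\alpha|\le1$, and $P_0\in\mathcal P(\alpha,0)$.

The functions $L(s,1)=\mu(rs)/\bar\mu$ and $L(s,0)=\{1-\mu(rs)\}/(1-\bar\mu)$ satisfy (3.1) with $\chi=Cr\le\min(1,\epsilon/\delta)$. Theorem 2(i) applies. Taking the largest permitted $r$ and using (S2.1) gives the bound.

*Part* (iii). Let $r\le c\min(1,\epsilon/\delta)/\log(1/\epsilon)$. Let $F_0$ be the marginal law of $Y$ under the parameter $(0,rv)$, and let $P_0=\gamma\otimes F_0$. We alter the model law in three steps, each costing at most $\epsilon/8$ in total variation.

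First, replace the index $rs$, where $s=v^Tx$, by $[rs]_1$. The cost is at most $\Pr(|rN|>1)$. The density of $X$ given $Y=y$, relative to $\gamma$, is now
$$L(s,y)=f_{[rs]_1}(y)\big/Ef_{[rN]_1}(y).$$
Second, replace $L(\cdot,y)$ by 1 when $|y|>C\log(1/\epsilon)$. The cost is as claimed because the densities $f_t$, $|t|\le1$, have uniformly exponential tails. Third, restore the marginal $F_0$ of $Y$, which costs no more than the first step. Call the resulting law $P_v$.

Since $\partial_t\log f_t(y)=\eta'(t)\{y-\mu(t)\}$, the function $\log L(\cdot,y)$ is Lipschitz with constant $a=Cr\log(1/\epsilon)\le1/2$. By F4 on the whole line,
$$\operatorname{var}L(N,y)\le a^2\{1+\operatorname{var}L(N,y)\}.$$
Thus (3.1) holds with $\chi=2a$, and $\chi\delta\le\epsilon/2$ for small $c$. By Theorem 2(i) at level $\epsilon/2$, any root at $P_0$ is also a root at a law within $\epsilon$ of $\mathcal P(0,rv)$, for some $v$. This proves the claim in Remark 1.

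Finally, $\|f_t+f_{-t}-2f_0\|_1\le Ct^2$ for all $t$, by Taylor's formula when $|t|\le1$ and trivially otherwise. Averaging over $t=rN$ shows that $P_0$ is within $Cr^2$ of $\mathcal P(0,0)$. We therefore also require $r\le c\sqrt\epsilon$, and conclude by (S2.1). ■

### Proof of Theorem 2

The main step is a bound for nonnegative functions.

**Proposition 1.** *Assume* (3.1). *Let $\mathcal F\subset L^1(P_0)$ be a linear space of dimension at most $m$, where $m\ge p$. For $M\ge1$, put $d=\lceil2\log(mM)\rceil$ and*
$$\mathcal G=\{f\in\mathcal F:0\le f\le M,\ E_0f\le1\}.$$
*There is an absolute constant $C_1$ such that, if $C_1d^{5/2}\sqrt m/p\le1$, some unit vector $v$ satisfies*
$$\sup_{f\in\mathcal G}|E_vf-E_0f|\le C_1\chi d^{5/2}\sqrt m/p.$$

We may assume that $\chi>0$ and $\mathcal G\ne\{0\}$. Replace $\mathcal F$ by the span of $\mathcal G$, so that $\mathcal G$ is a convex body containing 0. Let $H=\mathcal G-f_*$ be the translate in F1, where $f_*\in\mathcal G$. On the dual space $\mathcal F^*$, define the norms
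$$\|\zeta\|_{\mathcal G}=\sup_{f\in\mathcal G}|\zeta(f)|,\qquad \|\zeta\|_*=\sup_{h\in H\cap(-H)}|\zeta(h)|.$$

Expand $L$ in orthonormal Hermite polynomials:
$$L(s,y)=1+\chi\sum_{j\ge1}a_j(y)\mathsf h_j(s),\qquad \sum_ja_j(y)^2\le1.$$
For $u\in\mathbb R^p$, put $\lambda_u(f)=E_0\{f\,a_1(Y)\,u^TX\}$. Two lemmas control this linear term.

**Lemma 2.** *For every $t>0$, the set $\{\|\zeta\|_*\le t\}$ is covered by at most $\exp(C_2md^3t)$ balls of radius 1 for $\|\cdot\|_{\mathcal G}$, where $C_2$ is absolute.*

*Proof:* Identify $\mathcal F^*$ with $\mathcal F$ through the inner product in F1. Let $w_1$ and $w_2$ be the two expectations in F1, so that $w_1w_2\le Cmd^3$.

The unit ball of $\|\cdot\|_*$ has Gaussian width $E\max(\|\mathsf g\|_H,\|-\mathsf g\|_H)\le2w_1$. Since $0\in\mathcal G$, we have $\mathcal G\subset H-H$, and hence $E\|\mathsf g\|_{\mathcal G}\le2w_2$.

Cover first by Euclidean balls of radius $s$, and then cover each of those. By F2, the logarithm of the number of balls needed is at most $C(t^2w_1^2/s^2+s^2w_2^2)$. Take $s^2=tw_1/w_2$. ■

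**Lemma 3.** *Let $\rho^2=c_1p/(md^5)$, with $c_1$ a small absolute constant. The symmetric convex set $K_0=\{u:\|\lambda_u\|_{\mathcal G}\le4/\rho\}$ satisfies $\gamma(K_0)\ge e^{-p/5}$.*

*Proof:* There are three steps.

*Step* 1: *positivity.* For $|t|\le1/2$, let $Q_{t,u}$ be the law under which $Y\sim F_0$ and
$$X\mid Y\sim N\big(ta_1(Y)u,\ \{1-t^2a_1(Y)^2\}\mathbf I_p\big).$$
Then $Q_{t,u}\ll P_0$ and $\int Q_{t,u}\,d\gamma(u)=P_0$. Regard laws as elements of $\mathcal F^*$. We have $\rho\le1/4$, and we put
$$R_u=Q_{\rho,u}-P_0-\rho\lambda_u,\qquad\text{so that}\qquad\int R_u\,d\gamma(u)=0.$$
For $f\in\mathcal G$, the inequalities $Q_{\rho,\pm u}(f)\ge0$ give
$$-\rho\lambda_u(f)\le1+R_u(f),\qquad \rho\lambda_u(f)\le1+R_{-u}(f).\tag{S2.2}$$

*Step* 2: *the size of the remainder.* We show that
$$\int\|R_u\|_*\,d\gamma(u)\le Cd^2\rho^2.\tag{S2.3}$$
Work in the Banach space of $\mathcal F^*$-valued functions of $u$, with norm $|||\zeta|||=\int\|\zeta_u\|_*\,d\gamma(u)$. If $h\in H\cap(-H)$, then $f_*\pm h\ge0$. Hence $|h|\le f_*$ and $E_0h^2\le M$. In particular, $|||Q_t|||\le E_0f_*\le1$.

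Mehler's formula gives, in $L^2(\gamma)$,
$$Q_{t,u}(f)=\sum_{j\ge0}t^jf_{(j)}(u),\qquad f_{(j)}(u)=\int a_1(y)^j\,f(\cdot,y)^{[j]}(u)\,dF_0(y).$$
The functions $f_{(j)}$ are orthogonal, with $\sum_j\|f_{(j)}\|_2^2\le E_0f^2$. Moreover, $f_{(0)}=E_0f$ and $f_{(1)}(u)=\lambda_u(f)$.

Let $\widehat Q_t$ be the sum over $j\le d$. If $\{e_i\}$ is an $L^2(P_0)$-orthonormal basis of $\mathcal F$, then $\|\zeta\|_*^2\le M\sum_i\zeta(e_i)^2$. Therefore
$$|||Q_t-\widehat Q_t|||\le\sqrt{mM}\,|t|^{d+1}\le t^2,\qquad|t|\le1/2.$$
So $\widehat Q_t$ is a polynomial in $t$ of degree at most $d$, bounded in norm by 2 on $[-1/2,1/2]$. Compose it with any linear functional of norm one and apply Bernstein's inequality twice. This gives $|||\partial_t^2\widehat Q_t|||\le Cd^2$ on $[-1/4,1/4]$. Taylor's formula now yields (S2.3).

*Step* 3: *quantization.* Put $k(u)=1+\lfloor C_2md^3\|R_u\|_*\rfloor$. By Lemma 2, the set $\{k(u)=k\}$ splits into at most $e^k$ Borel cells, on each of which $R_u$ varies by at most 2 in $\|\cdot\|_{\mathcal G}$.

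Comparison with the probabilities $2^{-k}$ bounds the Shannon entropy of $k(u)$, under $\gamma$, by $(\log2)\int k\,d\gamma$. The partition thus has entropy at most $2\int k\,d\gamma$.

Refine it by its reflection in the origin. Let $E_1,E_2,\ldots$ be the resulting cells of positive measure, and put $\pi_i=\gamma(E_i)$. By (S2.3), for small $c_1$ and $p\ge40$,
$$\sum_i\pi_i\log(1/\pi_i)\le4+Cmd^5\rho^2\le p/5.$$

Let $s_n=\sum_{i\le n}\pi_i$, and choose any points $u_i\in E_i$. Since $R_u$ has mean zero, we have for either sign and every $f\in\mathcal G$,
$$\sum_{i\le n}\frac{\pi_i}{s_n}R_{\pm u_i}(f)\le2+\frac1{s_n}\sum_{i>n}\int_{E_i}\|R_{\pm u}\|_{\mathcal G}\,d\gamma(u).$$
The right side is at most 3 for all large $n$. Averaging (S2.2), and using the linearity of $u\mapsto\lambda_u$, shows that $K_0\supset\sum_{i\le n}(\pi_i/s_n)E_i$. By F3, $\gamma(K_0)\ge\exp\{-p/(5s_n)\}$. Letting $s_n\to1$ completes the proof. ■

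*Proof of Proposition* 1: Let $U$ have law $\gamma$ conditioned on $K_0\cap\{\|u\|\le2\sqrt p\}$. Each of the sets $\{\|u\|>2\sqrt p\}$ and $\{\|u\|<\sqrt p/4\}$ has $\gamma$-measure at most $e^{-p/2}$. Lemma 3 then gives $\Pr(\|U\|\ge\sqrt p/4)\ge1/2$.

Let $v$ have the law of $U/\|U\|$ given this event, and let $v'$ be an independent copy. For any nonnegative $\varphi$ that is homogeneous of degree $2j$,
$$E\varphi(v)\le2(16/p)^jE\varphi(U).\tag{S2.4}$$
By F4, $E(U^TU')^{2j}\le(2j)^j(4p)^j$ for an independent copy $U'$. Two uses of (S2.4) give
$$E(v^Tv')^{2j}\le(C_3j/p)^j.\tag{S2.5}$$

We also need an elementary inequality. Let $\zeta,\zeta'$ be independent copies of a bounded Hilbert-valued variable, and let $\Pi$ be an orthogonal projection of rank at most $m$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt norm gives
$$E\|\Pi\zeta\|^2=\operatorname{tr}\{\Pi E(\zeta\otimes\zeta)\}\le\sqrt m\,\{E\langle\zeta,\zeta'\rangle^2\}^{1/2}.\tag{S2.6}$$

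Identify the Hermite polynomials of degree $j$ isometrically with symmetric tensors, so that $\mathsf h_j(v^Tx)$ corresponds to $v^{\otimes j}$. Let $A_j(f)$ be the tensor of the degree-$j$ part of $\int a_j(y)f(\cdot,y)\,dF_0(y)$. For $f\in\mathcal G$, this function is bounded by $M$ and has $L^1$ norm at most 1. By F5, $\|A_j(f)\|\le M^{1/d}d^{j/2}\le2d^{j/2}$.

Let $\Pi_j$ project on $A_j(\mathcal F)$, and let $\Pi$ project on $\mathcal F$ in $L^2(P_0)$. Put $\zeta_v(x,y)=\sum_{j>d}a_j(y)\mathsf h_j(v^Tx)$. The expansion of $L$ gives
$$\frac1\chi\sup_{f\in\mathcal G}|E_vf-E_0f|\le\|\lambda_v\|_{\mathcal G}+2d\|\Pi_2v^{\otimes2}\|+\sum_{j=3}^d2d^{j/2}\|\Pi_jv^{\otimes j}\|+\sqrt M\|\Pi\zeta_v\|.$$
Call the four terms $I_1,\ldots,I_4$. The hypothesis implies $d^5\le p/C_1^2$. The constants below do not depend on $C_1$, once $C_1$ is large.

For $I_1$, the definition of $K_0$ gives
$$I_1\le16/(\rho\sqrt p)\le Cd^{5/2}\sqrt m/p.$$

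For $I_2$, F4 gives $E(UU^T)\preceq\mathbf I_p$, and $\operatorname{var}(U^TAU)\le4$ for every symmetric $A$ of Frobenius norm 1. Summing over an orthonormal basis of the range of $\Pi_2$,
$$E\|\Pi_2U^{\otimes2}\|^2\le4m+\|E(UU^T)\|_F^2\le5m.$$
By (S2.4), $EI_2\le Cd\sqrt m/p$.

For $I_3$, we use (S2.5), (S2.6), $C_3d^3/p\le1/16$ and $m\ge p$:
$$EI_3\le2m^{1/4}\sum_{j\ge3}(C_3d^3/p)^{j/4}\le Cd^{9/4}m^{1/4}p^{-3/4}\le Cd^{9/4}\sqrt m/p.$$

For $I_4$, note that $|\langle\zeta_v,\zeta_{v'}\rangle|\le|v^Tv'|^d$. For large $C_1$, we have $C_3d/p\le p^{-1/2}$ and $p\ge e^8$. Hence
$$EI_4\le\sqrt M\,m^{1/4}(C_3d/p)^{d/4}\le\sqrt M\,m^{1/4}e^{-d}\le1/m.$$

The expected sum is at most $Cd^{5/2}\sqrt m/p$, so some $v$ satisfies the required bound. ■

We now show Theorem 2. Let $\mathcal F_0\subset L^1(P_0)$ be spanned by 1 and the components of $\Phi$. We use the following duality fact.

> If a linear functional $\zeta$ on $\mathcal F_0$ is strictly positive at every nonzero $f\ge0$, then $\zeta(f)=E_0(f\varphi)$ for some bounded $\varphi\ge0$.

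Indeed, functionals of this form make up a convex cone whose dual cone is $\{f\in\mathcal F_0:f\ge0\}$. By the bipolar theorem and compactness, $\zeta$ is interior to the closure of this cone. In finite dimensions, it therefore belongs to the cone.

*Part* (i). If $\delta(\epsilon)=1$, take $P=P_0$, since $\mathrm{TV}(P_0,P_v)\le\chi\le\epsilon$. Otherwise $D\le p^2$.

Summing the absolute values of an Auerbach basis of $\mathcal F_0$ gives a function $\bar f$ with $E_0\bar f\le D+1$ and $|f|\le\bar f\,E_0|f|$ for all $f\in\mathcal F_0$. Put $M=64(D+1)/\epsilon^2$ and $\mathcal A=\{\bar f\le M\}$. Then
$$P_0(\mathcal A^c)\le\epsilon^2/64,\qquad P_v(\mathcal A^c)\le\{2P_0(\mathcal A^c)\}^{1/2}\le\epsilon/2.$$

Apply Proposition 1 to $\mathcal F=\{f\,\mathrm I_{\mathcal A}:f\in\mathcal F_0\}$, with $m=D+1$. Here $d\le C\log(p/\epsilon)$, so $C_1d^{5/2}\sqrt m/p\le\delta(\epsilon)/2$ for large $C_0$. We obtain $v$ such that
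$$E_v(f\,\mathrm I_{\mathcal A})\le(1+\epsilon/2)E_0f\qquad\text{for all nonnegative }f\in\mathcal F_0.$$
The functional $f\mapsto E_0f-(1-\epsilon/2)E_v(f\,\mathrm I_{\mathcal A})$ is thus strictly positive, and is represented by some $\varphi$. Define
$$dP=(1-\epsilon/2)\mathrm I_{\mathcal A}\,dP_v+\varphi\,dP_0.$$
This measure agrees with $P_0$ on $\mathcal F_0$, so it is a probability law with $E_P\Phi=E_0\Phi$. It shares mass at least $1-\epsilon$ with $P_v$.

*Part* (ii). A nonnegative $f\in\mathcal F_0$ with $E_0f=1$ has the form $1+a^T\Omega^{-1/2}(\Phi-E_0\Phi)$. Since
$$\|a\|^2=E_0(f-1)^2\le\Gamma\|a\|\,E_0|f-1|\le2\Gamma\|a\|,$$
we have $f\le M=1+2\Gamma^2$. Also $\Gamma^2\ge D$, so $d\le C\log(p\Gamma)$.

Proposition 1, applied to $\mathcal F_0$ itself, gives $E_vf\le1+\epsilon$ for all such $f$. Hence $E_0-(1-\epsilon)E_v$ is strictly positive. Its representing function $\varphi$ has $E_0\varphi=\epsilon$, and we take $dQ=\varphi\,dP_0/\epsilon$. ■

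### Proof of Theorem 3

Because of the factor $\iota$, the risk $E_P\mathcal L$ is finite and continuously differentiable. It is convex, and it is coercive on $\mathcal M_+\times\mathbb R^{p+1}$ because $W\ge0$. Minimizers therefore exist, and (3.3) is their first-order characterization.

Let $P^*\in\mathcal P(\widetilde\beta_0)$ be within $\epsilon$ of $P$, and write $E^*$ for its expectation.

**Lemma 4.** *The weight $w$ of any solution of* (3.3) *satisfies, for every function $\varphi(z)$ with $|\varphi|\le1$,*
$$\|E_P(w\varphi\widetilde X)-E^*(\varphi\widetilde X)\|\le C\Delta.$$

*Proof:* By the Cauchy–Schwarz inequality, a nonnegative-definite matrix with $J$ diagonal blocks satisfies $A\preceq J\mathcal B(A)$. Treating the intercept as one more block, (3.3) gives $E_P(w\widetilde X\widetilde X^T)\preceq(J+1)\mathbf I_{p+1}$, and hence $\|\xi\|\le\sqrt{J+1}$. Put $t=X^T\Lambda X$ and $e=\tau g(Y)\xi^T\widetilde X$. Then
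$$E_P(w|e|)\le\epsilon,\qquad E^*|e|\le\epsilon.$$

Since $\operatorname{tr}(\Lambda S)=0$, we have $E^*t=\operatorname{tr}\Lambda=E_P(wt)$. As $w$ vanishes when $t+e\ge2$, also $wt\le\min(wt,2)+w|e|$. It follows that $E_P(wt)\le E^*(wt)+3\epsilon$, that is,
$$E^*\{(1-w)t\}\le3\epsilon.$$
If $w<1$, then either $\iota=0$ or $t+|e|>1$. The first event has $P^*$-probability at most $\epsilon$. Thus $E^*(1-w)\le5\epsilon$.

Write $wP-P^*=\nu_+-\nu_-$, where
$$\nu_+=w(P-P^*)_+,\qquad\nu_-=(1-w)P^*+w(P^*-P)_+.$$
Their masses are at most $\epsilon$ and $6\epsilon$, and $\nu_-\le P^*$. Gaussian tails give
$$\int xx^Td\nu_-\preceq C\epsilon\log(1/\epsilon)\,\mathbf I_p.$$
By (3.3), $\mathcal B(\int xx^Td\nu_+)\preceq\mathcal B(\int xx^Td\nu_-)$, and so
$$\int xx^Td\nu_+\preceq CJ\epsilon\log(1/\epsilon)\,\mathbf I_p.$$
The Cauchy–Schwarz inequality now yields $\|\int\varphi\widetilde x\,d\nu_\pm\|\le C\epsilon\{J\log(1/\epsilon)\}^{1/2}\le C\Delta$. ■

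We now show Theorem 3. By the definition of $T$,
$$\|\Xi(T(\xi))-\Xi(\widetilde\beta_0)\|\le2\|\xi-\Xi(\widetilde\beta_0)\|.$$

In Case II, Lemma 4 gives $\|\xi-\Xi(\widetilde\beta_0)\|\le C\Delta$. The derivative $h'(t)=\eta'(t)\operatorname{cov}_t(\tanh Y,Y)$ is positive and continuous. Lemma 1 with $\sigma(t,t')=(t-t')\{h(t)-h(t')\}$ shows that $\|\Xi(\widetilde\beta)-\Xi(\widetilde\beta_0)\|\ge c\|\widetilde\beta-\widetilde\beta_0\|$. The result follows.

In Case I, we have $|Y-[Y]_b|\le Y^2/b$. Together with A3 and Lemma 4, this gives $\|\xi-\Xi(\widetilde\beta_0)\|\le C(\Delta+b^{-2})$. Lemma 1 with $\sigma(t,t')=(t-t')\{\mu(t)-\mu(t')\}$ gives $\|\Xi(\widetilde\beta)-\Xi(\widetilde\beta_0)\|\ge(c/b)\|\widetilde\beta-\widetilde\beta_0\|$. The error is therefore at most $C(b\Delta+1/b)\le C\sqrt\Delta$. ■

### Proof of Theorem 4

Differentiation within the exponential family gives
$$E_{t'}\mathrm p_1(Y;t)=a_q(t)\int_{t'}^t\eta'(s)\operatorname{cov}_s\{\psi_t(Y),Y\}\,ds.$$
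The covariance is jointly continuous in $(s,t)$. It is positive, because $\psi_t$ is nondecreasing and takes both signs with positive probability. Lemma 1 therefore applies to $\sigma(t,t')=(t-t')E_{t'}\mathrm p_1(Y;t)$.

Let $\mathcal U(\widetilde\beta)$ be the left side of the equation in (2.2), which is continuous in $\widetilde\beta$. Since $\mathrm p_1$ is bounded, Lemmas 1 and 4 give, for $\|\widetilde\beta\|\le2$,
$$(\widetilde\beta-\widetilde\beta_0)^T\mathcal U(\widetilde\beta)\ge c\|\widetilde\beta-\widetilde\beta_0\|^2-C\Delta\|\widetilde\beta-\widetilde\beta_0\|.$$
Every root in this ball is thus within $C\Delta$ of $\widetilde\beta_0$. For small $\Delta$, the right side is positive on the unit sphere about $\widetilde\beta_0$. Brouwer's theorem then provides a root inside that sphere. ■

### Proof of Theorem 5

The construction for Theorem 1(ii) applies to every $r$ in the stated range. It gives a model law $P_0$ with zero slope, and a law $P\ll P_0$ within $\epsilon$ of $\mathcal P(0,rv)$, that have a common root. All model laws are mutually absolutely continuous, so regularity applies at both $P_0$ and $P$.

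Uniqueness of the root and Fisher consistency give $\beta(P)=\beta(P_0)=0$. Hence $\sqrt n\,\widehat\beta$ has a centered normal limit under $P$, and Slutsky's theorem completes the proof. ■
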